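# Robust Non-Linear Canonical Analysis: The Minimax Rate for Smooth Marginals and a Square-Root Barrier for Projection Indices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Non-linear canonical analysis looks for the few linear combinations of $X\in\mathbb R^q$ and $Y\in\mathbb R^p$ that carry their dependence. It is usually done by maximizing a divergence, and several divergences have been proposed for protection against outliers. We determine how robust such an analysis can be. Suppose that a bounded number of combinations carries the dependence, with signal bounded away from zero, and that the low-dimensional projections of $X$ and of $Y$ have smooth densities bounded below on a fixed cube. The marginals are otherwise unknown, and the relationship may be arbitrarily irregular. If a fraction $\varepsilon$ of $n$ observations is replaced adversarially, the minimax error is of order $\min\{1,\varepsilon+\sqrt{(p+q)/n}\}$, with constants free of $p$ and $q$. An explicit, though not computationally efficient, estimator attains this rate. Divergence maximization cannot: every procedure that maximizes an index of the projected distribution has worst-case population bias of order at least $\sqrt\varepsilon$, already at contaminated normal laws. The procedure based on Rényi's pseudodistances has breakdown point zero at such laws for every tuning parameter.

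**Keywords:** canonical correlation analysis; Rényi's pseudodistances; projection pursuit; sufficient dimension reduction; maximum bias; minimax rate

## 1. Introduction

Canonical Correlation Analysis (CCA) [1] condenses the association between $X\in\mathbb R^q$ and $Y\in\mathbb R^p$ into a few pairs $U=a^TX$, $V=b^TY$. Since correlation misses non-linear relationships, Yin [2] proposed choosing the pair with the largest mutual information (ICCA; see also [3]). Other divergences [4–6] and robust association coefficients [7] followed. Jaenada et al. [8] introduced RPCCA, which maximizes Rényi's pseudodistance

$$d_\tau(a,b)=\frac{\ln\int (f_Uf_V)^{1+\tau}}{1+\tau}-\frac{\ln\int (f_Uf_V)^{\tau}f_{UV}}{\tau}+\frac{\ln\int f_{UV}^{1+\tau}}{\tau(1+\tau)} \tag{1}$$

and reduces to ICCA as $\tau\downarrow0$. They supported its robustness by a heuristic argument and by simulations, and left the choice of $\tau$ open. The question behind these proposals is how small the effect of outliers can be made, and which divergence achieves it.

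To state the question without reference to a divergence, assume that

$$Y\perp X\mid A^TX,\qquad X\perp Y\mid B^TY, \tag{2}$$

where $A$ and $B$ have few columns. Their spans are the dual central subspaces [9]. For normal data they are spanned by Hotelling's canonical vectors. When $A$ and $B$ are single vectors, they maximize the ICCA criterion, by data processing.

The following example shows the difficulty. Let $(X,Y)$ be normal with identity marginal covariances and one non-zero canonical correlation $\rho$. Turning $a$ away from the true vector by an angle $\theta$ changes the correlation of $(U,V)$ to $\rho\cos\theta$, a change of order $\theta^2$. Turning the true vector changes the law of $(X,Y)$ by order $\theta$. This suggests that outliers of mass $\theta^2$ can mislead a method that compares projections one at a time, although mass $\theta$ is needed to mislead every method.

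We prove that both orders are correct.

* Theorems 1 and 2 give the minimax rate $\varepsilon+\sqrt{(p+q)/n}$ for the subspaces in (2). The number of directions is bounded, the signal is bounded below, and the marginals satisfy a local smoothness condition. No regularity of the relationship, ellipticity or moment condition is needed.
* Theorem 3 shows that no projection index, continuous or not, has worst-case bias of smaller order than $\sqrt\varepsilon$.
* Theorem 4 determines the number of directions, given a threshold between the noise level and the signal level.

The closest estimation results belong to sufficient dimension reduction. Sliced inverse regression [10] allows arbitrary relationships but requires linear conditional means of $X$. Average derivatives [11] require estimating the $q$-dimensional density. The methods of [12,13] allow general designs but need a smooth relationship, and the semiparametric estimators of [14] are root-$n$ consistent in fixed dimension under smoothness conditions. These works give no bias bound under contamination. The rate $\varepsilon+\sqrt{\text{dimension}/n}$ is known for location, scatter and linear regression [15,16]. Recent algorithms for index models with Gaussian covariates tolerate corrupted responses [17], or reach error of order $\sqrt\varepsilon$ for a class of single-index models with corrupted observations [18]. Unlike ours, they address computation. To our knowledge, the optimal rate has not been obtained with an unknown design and an unrestricted relationship.

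Several ingredients are classical. We use the covariance of regression residuals [19,20], series fits for which one smooth regression function suffices [21], the integration by parts of [11], and the robustness of minimum distance methods [22]. A square-root bias is known for regression estimators based on the distribution of residuals [23,24]. Theorem 3 is its counterpart for arbitrary projection indices, and rests on a quantitative form of the failure of the Cramér–Wold theorem on a cone of directions (compare [25]).

Section 2 defines the model and the estimator, and Section 3 analyzes the estimator on clean data. Section 4 contains the minimax rate and the barrier. Section 5 treats the number of directions, and Section 6 concludes.

## 2. Bounded Partial Covariance Canonical Analysis

A *frame* is a matrix with orthonormal columns. We write $\Pi_S$ for the orthogonal projector onto $S$ and put $\operatorname{dist}(S,S')=\|\Pi_S-\Pi_{S'}\|$, in operator norm. The norm $\|\cdot\|_{C^s}$ is the largest Euclidean norm of the derivatives of orders $0,\dots,s$. The symbols $Pf$ and $P_nf$ denote population and sample means.

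Fix an integer $K<q$, an upper bound for the number of directions, and put

$$r=\min(2K,q),\qquad s=5K+3,\qquad \Box=[-1,1]^r,\qquad \delta=\sqrt{(p+q)/n}.$$

We describe the estimation of the span of $A$. The span of $B$ is estimated by exchanging $X$ and $Y$.

**Definition 1.** *Let $1\le k\le K$. The law $P$ of $(X,Y)$ belongs to $\mathcal P_k(L,\gamma)$ if the following hold.*

*(A1) There is a $q\times k$ frame $A$ such that $Y\perp X\mid U$, where $U=A^TX$. We write $S=\operatorname{span}(A)$ and $m_D(u)=P(Y\in D\mid U=u)$.*

*(A2) For every $q\times r$ frame $F$, the vector $F^TX$ has on $\Box$ a density $f_F\ge1/L$ with $\|f_F\|_{C^s(\Box)}\le L$.*

*(A3) For every unit vector $v\in\mathbb R^k$ there are a halfspace $D\subset\mathbb R^p$ and a function $\chi$ supported in $\{|u|\le1/2\}$, with $\|\chi\|_{C^{s+1}}\le1$, such that $\int m_D\,\partial_v\chi\,du\ge\gamma$.*

**Remark 1.** Condition (A2) concerns only the marginal of $X$. It holds, with $L$ independent of $q$, for the standard normal and multivariate Cauchy laws. It also holds for $X=X_0+G$, where $G$ is independent standard normal noise and $X_0$ is any vector with $\|\mathrm EX_0X_0^T\|$ bounded.

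In (A3), the supremum of the integral over $D$ and $\chi$ is a seminorm in $v$. Hence (A3) holds for some $\gamma>0$ exactly when there is no direction along which the conditional law of $Y$ is constant on the ball. It says that no column of $A$ is superfluous there. The functions $m_D$ need only be measurable.

Let $h=1/\lceil\delta^{-1/s}\rceil$. For $1\le j\le K$, divide $[-1,1]^j$ into cubic cells of side $h$. Let $\mathcal V_j$ consist of the functions that are polynomials of degree less than $s$ on each cell and vanish outside the cube. Let $M$ be twice the largest ratio between the supremum norm and the normalized $L^2$ norm of such a polynomial on a cell, over $j\le K$. It depends only on $K$.

Split a $q\times r$ frame as $F=(A',C')$, where $A'$ has $j$ columns, and write $Z=F^TX=(U',W')$. For a halfspace $D$ and a function $\psi$ with $\|\psi\|_{C^s(\Box)}\le1$, define the *bounded partial covariance*

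$$\Gamma_n(F,\psi,D)=\min_{\mu}\max_{g}\;P_n\Big[\mathbf 1_\Box(Z)\,\big(\psi(Z)-\mu(U')\big)\big(\mathbf 1_D(Y)-g(U')\big)\Big], \tag{3}$$

where $\mu$ and $g$ range over the members of $\mathcal V_j$ bounded by $M$. Put

$$T_n(A')=\sup_{C',\psi,D}|\Gamma_n(F,\psi,D)|,\qquad T_n(S')=\int T_n(A'O)\,dO. \tag{4}$$

Here $S'=\operatorname{span}(A')$ and $dO$ is the Haar probability measure on $j\times j$ orthogonal matrices. The estimator $\widehat S$ is any $k$-dimensional subspace that minimizes $T_n$ to within $\delta$. It does not use $\varepsilon$, $L$ or $\gamma$.

On clean data, (3) will turn out to be an ordinary covariance of least squares residuals. The purpose of the min–max form is the following property.

**Proposition 1.** *Replacing at most $\varepsilon n$ observations by arbitrary values changes $T_n(S')$ by at most $2(M+1)^2\varepsilon$, for all $S'$ simultaneously.*

**Proof.** The integrand in (3) is bounded by $(M+1)^2$. Minima, maxima, absolute values and averages preserve a uniform bound on the change. □

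## 3. Consistency

In this section the sample is i.i.d. from $P\in\mathcal P_k(L,\gamma)$. The constants $c,C>0$ depend only on $K$ and $L$, and $\delta$ is smaller than a constant $\delta_0(K,L,\gamma)$. All suprema are of Borel functions over Borel parameter sets, and hence are universally measurable. We put $\lambda=\delta h^{-K-1}$ and note that

$$h^s\le\delta\le Ch^s,\qquad \lambda\le Ch^{4K+2},\qquad \lambda^2\le C\delta. \tag{5}$$

Say that a family of functions has *size* $\Lambda\ge1$ if it is bounded by $C$ and its $\eta$-entropy in $L^2(Q)$ is at most $C\Lambda(p+q)/\eta$, for all probability measures $Q$ and all $\eta\le1$. For such a family, Theorem 2.1 of [26] gives the following bound. If $Pf^2\le C\sigma^2$ for all members, with $\sigma\le1$, then

$$\mathrm E\sup_f|P_nf-Pf|\le C\big(\delta\sqrt{\Lambda\sigma}+\delta^2\Lambda/\sigma\big). \tag{6}$$

We also use two standard facts [27] (Chapters 2.6 and 2.7). A bounded VC class of index $v$ has uniform entropy at most $Cv\ln(C/\eta)$. A ball of $C^s([-1,1]^i)$ has supremum-norm entropy at most $C\eta^{-i/s}$.

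Three families are needed. In the last two, $O$ is a fixed orthogonal matrix, and $U=(AO)^Tx$ and $m_D$ are expressed in the frame $AO$.

* $\mathcal H$ consists of the functions $(\varphi\mathbf 1_{\mathcal B})(\ell(x))$. Here $\ell$ is an affine map into $\mathbb R^i$ with $i\le r$, $\mathcal B\subset[-1,1]^i$ is a box, and $\|\varphi\|_{C^s}\le C$.
* $\mathcal G_O$ consists of the functions $m_D^\omega(U)$. Here $m_D^\omega$ is the least squares fit of $m_D$ in $\mathcal V_k$ with weight $\omega$, where $\omega\ge1/L$ and $\|\omega\|_{C^s}\le 2^rL$.
* $\mathcal L_O$ consists of the functions $(\mathbf 1_\Box\psi)(Z)\,[g(U')-g(U)]$. Here $\|\psi\|_{C^s}\le1$, $g\in\mathcal V_k$ and $|g|\le M$. The frame $F=(A',C')$ satisfies $\operatorname{span}(F)\supset S$ and $\|A'-AO\|\le2h^{4K+1}$.

Let $\Delta$ be the supremum of $|P_nf-Pf|$ over the products $H_1H_2$ and $H_1H_2\mathbf 1_D$, with $H_1,H_2\in\mathcal H$. Let $\Delta_O$ be the same supremum over $(\mathcal H\cdot\mathcal G_O)\cup\mathcal L_O$. Put

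$$\xi=\delta+\Delta+\int\Delta_O\,dO.$$

**Lemma 1.** *We have $\mathrm E\xi\le C\delta$ and $\Pr(\xi>C\delta+t)\le e^{-cnt^2}$ for $t>0$. In particular, the event $\mathcal E=\{\xi\le\delta/h\}$ fails with probability at most $e^{-c(p+q)/h^2}\le C\delta$.*

**Proof.** Halfspace indicators have size 1. So does $\mathcal H$: the coordinates of $\ell$, clipped to $[-1,1]$, form VC classes of index at most $Cq$; the function $\varphi$ is Lipschitz and ranges over a set of entropy at most $C/\eta$; and $\mathbf 1_{\mathcal B}\circ\ell$ is a product of $2i$ halfspace indicators. Sums and products of boundedly many families of size 1 have size 1.

For $\mathcal G_O$, the normal equations on each cell give $\|m_D^\omega-m_D^{\omega'}\|_\infty\le C\|\omega-\omega'\|_\infty$, and the weights have entropy at most $C/\eta$. For fixed $\omega$, the quantity $|m_D^\omega(u)-m_{D'}^\omega(u)|^2$ is at most $C$ times the average of $P(Y\in D\triangle D'\mid U=\cdot\,)$ over the cell of $u$. Its integral with respect to any $Q$ is therefore at most $C\widetilde Q(D\triangle D')$, for a probability measure $\widetilde Q$ that does not depend on $D,D'$. Thus $\mathcal G_O$ has size 1.

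A function $g(U')$ with $g\in\mathcal V_k$ and $|g|\le M$ is a sum of at most $Ch^{-K}$ members of $\mathcal H$. Covering each summand at scale $c\eta h^K$ shows that $\mathcal L_O$ has size $h^{-2K}$. On $\{Z\in\Box\}$ we have $|U'-U|\le Ch^{4K+1}$, because the columns of $A'-AO$ lie in $\operatorname{span}(F)$. The function $g$ is $C/h$-Lipschitz on each cell. By (A2), the event that $Z\in\Box$ and $U,U'$ are not in the same cell has probability at most $Ch^{4K}$. Hence $Pf^2\le Ch^{4K}$ on $\mathcal L_O$.

Apply (6) with $\Lambda=\sigma=1$ to the families of size 1, and with $\Lambda^{-1}=\sigma=h^{2K}$ to $\mathcal L_O$. By (5), both bounds are at most $C\delta$. The tail bound follows from the bounded differences inequality, since one observation changes $\xi$ by at most $C/n$. □

Let $\widehat\mu,\widehat g\in\mathcal V_j$ be the least squares fits of $\psi(Z)$ and $\mathbf 1_D(Y)$ on $U'$, computed from the observations with $Z\in\Box$. Let $\mu_F,g_F$ be their population versions, and put $\omega_F(u)=\int_{[-1,1]^{r-j}}f_F(u,w)\,dw$.

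**Lemma 2.** *On $\mathcal E$, for all $j\le K$ and all $F,\psi,D$, these four fits are bounded by $M$ and satisfy $\|\widehat\mu-\mu_F\|_\infty+\|\widehat g-g_F\|_\infty\le C\lambda$. Moreover, for all $\mu,g\in\mathcal V_j$,*

$$\big|\Gamma_n(F,\psi,D)-P_n[\mathbf 1_\Box(\psi-\mu)(\mathbf 1_D-g)]\big|\le\|\widehat\mu-\mu\|_\infty\|\widehat g-g\|_\infty. \tag{7}$$

**Proof.** Write the normal equations on a cell in rescaled monomials, and divide them by $h^j$. Each empirical coefficient differs from its mean by at most $C\Delta h^{-j}\le C\lambda$. Since $\omega_F$ is Lipschitz and bounded below, the population Gram matrix is $1+O(h)$ times a multiple of the Lebesgue Gram matrix, and that multiple lies in $[c,C]$. This proves the bound $C\lambda$.

Both Gram matrices lie between $1/2$ and $2$ times this multiple of the Lebesgue one. A fit of a function bounded by 1 therefore has normalized $L^2$ norm at most 2, so it is bounded by $M$.

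With $\mu=\widehat\mu$, the objective in (3) does not depend on $g$. With $g=\widehat g$, it does not depend on $\mu$. Thus $(\widehat\mu,\widehat g)$ is a feasible saddle point. Orthogonality of the residuals gives

$$P_n[\mathbf 1_\Box(\psi-\mu)(\mathbf 1_D-g)]=\Gamma_n+P_n[\mathbf 1_\Box(\widehat\mu-\mu)(\widehat g-g)],$$

which implies (7). □

**Proposition 2.** *On $\mathcal E$ we have $T_n(S)\le C\xi$, and every subspace $S'$ with $1\le\dim S'\le k$ satisfies*

$$T_n(S')\ge c\gamma\operatorname{dist}(S',S)-C\xi. \tag{8}$$

**Proof.** *Step 1: the true subspace.* Let $A'=AO$, so that $U'=U$ in the frame $AO$. By (A1), $g_F=m_D^{\omega_F}$. The function

$$\mu^*(u)=\frac{1}{\omega_F(u)}\int_{[-1,1]^{r-k}}\psi(u,w)f_F(u,w)\,dw$$

has $C^s$ norm at most $C$, and $\mu_F$ is its weighted fit. The fit reproduces polynomials and is bounded in supremum norm, so Taylor's theorem gives $\|\mu_F-\mu^*\|_\infty\le Ch^s\le C\delta$. By (7) and (5),

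$$\Gamma_n=P_n\big[\mathbf 1_\Box(\psi-\mu^*(U))(\mathbf 1_D-m_D^{\omega_F}(U))\big]+O(\delta).$$

The integrand has mean zero. Indeed, conditioning on $X$ turns its last factor into a function of $U$, and $\mathbf 1_\Box(\psi-\mu^*(U))$ is orthogonal to every such function. Since $\mathbf 1_\Box(\psi-\mu^*)\in\mathcal H$, we obtain $T_n(AO)\le C\delta+\Delta+\Delta_O$. Averaging over $O$ proves the first claim.

*Step 2: a test function for a wrong subspace.* Let $\theta=\operatorname{dist}(S',S)>0$. Since $\dim S'\le k$, we have $\theta=\|(I-\Pi_{S'})\Pi_S\|$. A leading left singular vector of this matrix is a unit vector $z\in S+S'$ with $z\perp S'$ and $|\Pi_Sz|=\theta$.

Take any frame $A'$ of $S'$ and complete it to $F=(A',C')$ with $\operatorname{span}(F)\supset S+S'$. Put $R=F^TA$ and $\zeta=F^Tz$. Then $U=R^TZ$ and $R^T\zeta=\theta v$ for a unit vector $v$. The function $U'$ of $Z$ is constant in the direction $\zeta$.

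Choose $D$ and $\chi$ for $v$ by (A3). Let $\chi_1$ be a fixed smooth radial probability density on $\operatorname{span}(R)^\perp$, supported in the ball of radius $1/2$. For $t\in\mathbb R^r$, define

$$\Phi(t)=\chi(R^Tt)\,\chi_1(t-RR^Tt),\qquad \psi=c_0\,\frac{\partial_\zeta\Phi}{f_F}.$$

The support of $\psi$ lies inside $\Box$, and (A2) gives $\|\psi\|_{C^s}\le1$ for a suitable $c_0(K,L)>0$. The density cancels when we take expectations. Hence, for every bounded measurable $g$,

$$P[\psi(Z)g(U')]=0,\qquad P[\psi(Z)\mathbf 1_D(Y)]=c_0\theta\int m_D\,\partial_v\chi\,du\ge c_0\gamma\theta. \tag{9}$$

The first identity follows by integrating along $\zeta$. In the second, the term containing the derivative of $\chi_1$ integrates to zero.

By (9), $\mu_F=0$, so $\|\widehat\mu\|_\infty\le C\lambda$. Inequality (7) with $\mu=g=0$ now gives $\Gamma_n\ge c_0\gamma\theta-C\lambda$. If $\theta>h^{4K+1}$, then $\lambda\le Ch\theta$ by (5), and so $\Gamma_n\ge c_0\gamma\theta/2$ for small $\delta_0$. This holds for every frame of $S'$ and proves (8) in that case. It covers $\dim S'<k$, where $\theta=1$.

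*Step 3: small angles.* Let $\dim S'=k$ and $\theta\le h^{4K+1}$. Principal vectors give a frame $A'$ of $S'$ with $\|A'-A\|\le2\theta$. Fix $O$, and apply Step 2 to the frames $A'O$ and $AO$; condition (A3) is invariant under this rotation. Put $g=m_D^{\omega_F}$.

We claim that $\|g_F-g\|_\infty\le C\theta/h$. The two fits have the same Gram matrices. On a cell $\mathcal C$, the right-hand sides of their normal equations differ by integrals

$$\int_\Box f_F(u',w')\,\mathbf 1_{\mathcal C}(u')\,b(u')\,\big[m_D(R^T(u',w'))-m_D(u')\big]\,du'dw',$$

where $b$ is a rescaled monomial. For fixed $w'$, the map $u'\mapsto R^T(u',w')$ is affine, has linear part $I+O(\theta)$, and moves points of the cube by at most $C\theta$. Change variables in the first term, which transfers this map to the factor $f_F\mathbf 1_{\mathcal C}b$. That factor is bounded and $C/h$-Lipschitz on $\mathcal C$, so it changes by at most $C\theta h^{k-1}$ in $L^1$. Since $0\le m_D\le1$, division by $h^k$ proves the claim.

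Use (7) with $\mu=0$ and this $g$. By (5),

$$\Gamma_n\ge P_n[\psi(\mathbf 1_D-g(U'))]-C\lambda(\lambda+\theta/h)\ge P_n[\psi(\mathbf 1_D-g(U'))]-C\delta.$$

The integrand has mean at least $c_0\gamma\theta$, by (9). Write it as

$$\psi\mathbf 1_D-\psi g(U)-\psi\,[g(U')-g(U)].$$

The three terms deviate from their means by at most $\Delta$, $\Delta_O$ and $\Delta_O$. Thus $T_n(A'O)\ge c_0\gamma\theta-C\delta-\Delta-2\Delta_O$, and averaging over $O$ gives (8). □

Identity (9) also shows that $S$ is determined by $P$.

## 4. Robustness

### 4.1. The Minimax Rate

The risk of an estimator is $\mathrm E\sup_\varepsilon\operatorname{dist}(\widehat S,S)$. The supremum is over all samples obtained from the clean one by replacing at most $\varepsilon n$ observations. Thus the outliers may depend on all the data and may affect both vectors.

**Theorem 1.** *Let $P\in\mathcal P_k(L,\gamma)$, $\varepsilon\in[0,1]$ and $\sqrt{(p+q)/n}\le\delta_0(K,L,\gamma)$. Then the estimator of Section 2 satisfies*

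$$\mathrm E\sup\nolimits_\varepsilon\operatorname{dist}(\widehat S,S)\le\frac{C(K,L)}{\gamma}\Big(\varepsilon+\sqrt{\frac{p+q}{n}}\Big).$$

**Proof.** Let $T_n$ be computed from the clean sample. By Proposition 1 and the definition of $\widehat S$,

$$T_n(\widehat S)\le T_n(S)+4(M+1)^2\varepsilon+\delta.$$

On $\mathcal E$, Proposition 2 then gives $\operatorname{dist}(\widehat S,S)\le C(\xi+\varepsilon)/\gamma$ for every admissible replacement. Off $\mathcal E$, the distance is at most 1. Apply Lemma 1, noting that (A3) forces $\gamma\le C$. □

The bound on $\mathcal E$ holds for every number of replacements at once. Theorem 1 therefore also covers samples from $(1-\varepsilon)P+\varepsilon R$, with $R$ arbitrary.

For frames $A$ and $B$ with $k$ columns, let $N_{A,B}$ be the centered normal law with identity marginal covariances and cross-covariance $\frac12AB^T$. Taking $D=\{y:v^TB^Ty\ge0\}$ in (A3) shows that $N_{A,B}\in\mathcal P_k(L,\gamma)$ whenever $L$ is large and $\gamma$ is small, depending only on $K$.

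**Theorem 2.** *Let $k\le K<\min(p,q)$, and let $L$ and $\gamma$ be as just described. Consider the laws for which both $(X,Y)$ and $(Y,X)$ belong to $\mathcal P_k(L,\gamma)$. The minimax risk for the sum of the errors in the two subspaces is bounded above and below by multiples of*

$$\min\Big\{1,\ \varepsilon+\sqrt{(p+q)/n}\Big\},$$

*with constants depending only on $K$, $L$ and $\gamma$.*

**Proof.** The upper bound is Theorem 1 applied twice, and is trivial for $\delta>\delta_0$.

For the lower bound, assume by symmetry that $q\ge p$. Then $m=q-k\ge(p+q)/(2K+2)$. Fix $B$ and take $A=(a,e_2,\dots,e_k)$. The Kullback–Leibler divergence between the laws $N_{A,B}$ for two vectors $a,a'$ is $|a-a'|^2/6$.

First let $\theta=\frac12\min(1,\sqrt{m/n})$ and

$$a_\sigma=\sqrt{1-\theta^2}\,e_1+\frac{\theta}{\sqrt m}\sum_{i=1}^m\sigma_ie_{k+i},\qquad\sigma\in\{-1,1\}^m.$$

Neighboring sign vectors give $n$-sample divergence at most $1/6$. By Assouad's lemma [28], any estimator of $\sigma$ makes at least $cm$ errors on average, for some $\sigma$. Now $\Pi_Se_1=\sqrt{1-\theta^2}\,a_\sigma$. Estimating $\sigma$ by the signs of $\Pi_{\widehat S}e_1$ therefore shows that the risk is at least $c\theta$.

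Next, as in [15], take $a=e_1$ and $a'=\sqrt{1-\theta^2}\,e_1+\theta e_{k+1}$, with $\theta=\varepsilon/4$. By Pinsker's inequality the two laws are within total variation distance $\theta$. Their samples can thus be coupled to differ in at most $\varepsilon n$ observations with probability at least $3/4$. On that event one sample is an admissible modification of the other, while the subspaces are at distance $\theta$. One of the two risks is therefore at least $3\theta/8$. □

### 4.2. A Barrier for All Projection Indices

**Definition 2.** *A projection index is a rule $J$ that assigns an element of a totally ordered set to each $k$-dimensional subspace $S'\subset\mathbb R^q$ and each law of $(\Pi_{S'}X,Y)$. Its maximum bias $B_J(\varepsilon,P)$ is the supremum of $\operatorname{dist}(S',S)$ over all laws $(1-\varepsilon)P+\varepsilon R$ and all maximizers $S'$ of $J$ at those laws. It is 1 if some such law has no maximizer.*

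The population criteria of [2–8] are of this form, after maximizing over $b$. Sequential extraction is included when the successive maximizers are unique up to sign. In that case, order the vectors $(d_\tau(a_1,b_1),\dots,d_\tau(a_k,b_k))$ lexicographically, and note that the uncorrelatedness constraints involve only the law of $(\Pi_{S'}X,Y)$.

Write $X=(U,W,X'')$, with $U\in\mathbb R^k$ and $W\in\mathbb R$, and let $S=\operatorname{span}(e_1,\dots,e_k)$. We assume the following.

(B) $Y\perp X\mid U$. The variable $W$ is independent of $(U,X'',Y)$ and has mean zero and finite variance. The derivatives in $u$, up to order three, of the law $G$ of $(U,X'',Y)$ are finite signed measures.

Let $P^\theta$ be the law of $(U-\theta We_1,W,X'',Y)$. Its subspace is $S^\theta=\operatorname{span}(e_1+\theta e_{k+1},e_2,\dots,e_k)$, at distance $\theta/\sqrt{1+\theta^2}$ from $S$. In this subsection, $\|\cdot\|$ for measures is the total variation norm. Constants depend only on $k$, $\mathrm EW^2$ and the norms of the derivatives in (B).

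**Lemma 3.** *Assume (B), and let $0<\theta\le\varphi\le1/2$ and $C\theta\varphi\le\varepsilon<1$. There are laws $Q=(1-\varepsilon)P+\varepsilon R$ and $\widetilde Q=(1-\varepsilon)P^\theta+\varepsilon\widetilde R$ under which $(\Pi_{S'}X,Y)$ has the same distribution, simultaneously for all $S'$ with $\operatorname{dist}(S',S)\le\varphi$.*

**Proof.** Let $H=\partial_{u_1}G$ and $\Omega(w)=-\mathrm E[W\mathbf 1\{W>w\}]$. Then $\int|\Omega|=\mathrm EW^2$, and the distributional derivative $\Omega'$ is the measure $w\,P_W(dw)$. Taylor's formula gives

$$P^\theta-P=\theta\,H\otimes\Omega'+N_1,\qquad\|N_1\|\le C\theta^2.$$

Take an even Schwartz function $\beta$ on $\mathbb R^k$ whose Fourier transform equals 1 near the origin and vanishes outside the unit ball. Put $\beta_i(u)=2^{ik}\beta(2^iu)$. Convolving in $u$, define $H_0=H*\beta_0$ and $H_i=H*(\beta_i-\beta_{i-1})$ for $i\ge1$. The first moments of $\beta$ vanish, so (B) gives $\|H_i\|\le C4^{-i}$ and $H=\sum_iH_i$. The Fourier transform of $H_i$ vanishes when the frequency $t_u$ of $u$ exceeds $2^i$ in norm.

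Take an even Schwartz function $\kappa$ on $\mathbb R$ whose Fourier transform equals 1 on $[-1,1]$. Put $\kappa_i(w)=2^{i+1}\varphi\,\kappa(2^{i+1}\varphi w)$, and define

$$N=N_1+\theta\sum_{i\ge0}H_i\otimes(\Omega*\kappa_i').$$

Since $\int|\kappa_i'|\le C2^i\varphi$, we have $\|N\|\le C\theta\varphi$.

If $\operatorname{dist}(S',S)\le\varphi$, every frequency $t\in S'$ satisfies $|t_w|\le2\varphi|t_u|$. At such a frequency, either the transform of $H_i$ vanishes, or $|t_w|\le2^{i+1}\varphi$ and the transform of $\kappa_i$ equals 1. Hence $N$ and $P^\theta-P$ have the same Fourier transform on $S'\times\mathbb R^p$.

It follows that $P+N^+$ and $P^\theta+N^-$ have the same projections on all these subspaces. In particular, $N^+$ and $N^-$ have equal mass, which is at most $\varepsilon$. Add a common measure to both so that this mass becomes $\varepsilon/(1-\varepsilon)$, and multiply by $1-\varepsilon$. □

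**Theorem 3.** *Assume (B). There is $c>0$ such that, for every projection index $J$ and every $0<\varepsilon<1$, with $\theta=c\sqrt\varepsilon$,*

$$\max\{B_J(\varepsilon,P),\,B_J(\varepsilon,P^\theta)\}\ge\theta/3.$$

*If the maximizers of $J$ are equivariant under invertible linear transformations of $X$, then $B_J(\varepsilon,P)\ge\theta/6$.*

**Proof.** Choose $c\le1/4$ so small that Lemma 3 applies with $\varphi=2\theta$. Suppose that both biases are smaller than $\theta/3$. Then the maximizers at $Q$ and at $\widetilde Q$ all lie within $2\theta$ of $S$, where the two criteria coincide. The two maxima are therefore equal, so any maximizer at $Q$ is also a maximizer at $\widetilde Q$. It lies within $\theta/3$ of both $S$ and $S^\theta$. This is impossible, since $\operatorname{dist}(S,S^\theta)>2\theta/3$.

For the last assertion, $P^\theta$ and its contaminations are the images of $P$ and its contaminations under a linear map with condition number below 2. Such a map changes distances between subspaces by a factor of at most 2. □

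**Remark 2.** Condition (B) holds for $N_{A,B}$, in suitable coordinates, with constants independent of $p$ and $q$. Both $P$ and $P^\theta$ are then normal and belong to $\mathcal P_k(L,\gamma)$ for suitable fixed $L$ and $\gamma$. Thus Theorem 1 gives error of order $\varepsilon$ at the same laws where every index has bias of order at least $\sqrt\varepsilon$. The criterion (4) escapes the barrier because it examines projections of dimension larger than $k$.

The exponent $1/2$ is sharp at these laws when $k=1$. Take $A=e_1$, $B=e_1$, and maximize the probability of $\{a^TX\ge0,\ b^TY\ge0\}$ over unit vectors. On clean data this probability is $\frac14+\frac1{2\pi}\arcsin(a_1b_1/2)$, and contamination changes it by at most $\varepsilon$. Every maximizer therefore has $1-a_1b_1\le C\varepsilon$.

### 4.3. The Case of Rényi's Pseudodistances

RPCCA does not reach even the square-root order.

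**Proposition 3.** *(a) Let $p,q\ge2$, $P=N_{e_1,e_1}$, $\tau\ge0$ and $0<\varepsilon<1$. There are normal contaminations $R$ for which the first RPCCA vectors at $(1-\varepsilon)P+\varepsilon R$ are arbitrarily close to being orthogonal to the true ones.*

*(b) For every $\tau>0$ there is an uncontaminated law satisfying (2) with $A=B=e_1$ at which $(e_1,e_1)$ does not maximize $d_\tau$.*

**Proof.** (a) Let $R$ have standard normal marginals and cross-covariance $t\,e_2e_2^T$. For unit vectors $a$ and $b$, the variables $U$ and $V$ are standard normal. Their joint density is a mixture of two normal densities, with correlations $a_1b_1/2$ and $\varrho=t\,a_2b_2$.

For $\tau>0$, the first term of (1) is constant. The integral in the second lies between $(2\pi e)^{-\tau}$ and $(2\pi)^{-\tau}$, by Jensen's inequality. The integral in the third is of order $(1-\varrho^2)^{-\tau/2}$. For $\tau=0$, the divergence of the mixture is within $\ln2$ of the mixture of the divergences. In both cases

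$$d_\tau(a,b)=-c_{\tau,\varepsilon}\ln(1-\varrho^2)+O(1),$$

with $c_{\tau,\varepsilon}>0$, uniformly in $a$, $b$ and $t$. As $t\uparrow1$, the maximizers tend to $(\pm e_2,\pm e_2)$.

(b) Let $E$ be a fair Bernoulli variable and $G_1,\dots,G_4$ standard normal variables, all independent. Put

$$X_1=t^EG_1,\quad Y_1=t^EG_2,\quad X_2=\mathbf 1\{|X_1|>\sqrt t\}+G_3,\quad Y_2=\mathbf 1\{|Y_1|>\sqrt t\}+G_4.$$

Then (2) holds. As $t\to\infty$, the joint density of $(X_1,Y_1)$ and the product of its marginals converge in $L^{1+\tau}$ to $1/2$ and $1/4$ times the standard bivariate normal density. Expression (1) is continuous in that norm and unaffected by constant factors, so $d_\tau(e_1,e_1)\to0$. Meanwhile, $d_\tau(e_2,e_2)$ tends to the positive pseudodistance of the dependent pair $(E+G_3,E+G_4)$. □

## 5. Determining the Number of Directions

The criterion (4) is defined for every dimension $j\le K$, so it can also select $k$. Given a threshold $t$, let $\widehat k$ be the smallest $j\ge1$ for which some $j$-dimensional subspace has $T_n(S')\le t$, computed from the contaminated sample. Set $\widehat k=K+1$ if there is none.

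**Theorem 4.** *Under the assumptions of Theorem 1, there are constants $C_1,c_1,c_2>0$, depending only on $K$ and $L$, with the following property. Suppose $C_1(\varepsilon+\delta)\le t\le c_1\gamma$. Then, with probability at least $1-e^{-c_2nt^2}-e^{-c_2(p+q)/h^2}$, and for all admissible replacements, $\widehat k=k$. On the same event, the set $\{S':\dim S'=k,\ T_n(S')\le t\}$ contains $S$ and lies within distance $C_1t/\gamma$ of it.*

**Proof.** For large $C_1$, Lemma 1 shows that with the stated probability $\mathcal E$ holds and $\xi$ is at most a sufficiently small multiple of $t$. Propositions 1 and 2 then give, for the contaminated sample,

$$T_n(S)\le t,\qquad T_n(S')\ge c\gamma\operatorname{dist}(S',S)-t\quad(\dim S'\le k).$$

Subspaces of dimension below $k$ are at distance 1 from $S$, so they are rejected when $2t<c\gamma$. The same inequalities give the second assertion. □

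## 6. Conclusions

For a bounded number of directions, locally smooth marginals and a signal bounded below, non-linear canonical analysis has the minimax rate $\varepsilon+\sqrt{(p+q)/n}$, however irregular the relationship. No choice of divergence or tuning parameter gives the optimal order in $\varepsilon$, because a contamination of mass $\varepsilon$ can make two different models agree on all projections within an angle of order $\sqrt\varepsilon$ of the truth.

The results have limits. The estimator requires data centered and scaled so that (A2) holds on a known cube, and we have not optimized the smoothness order $5K+3$. Each value of (3) is a linear program, but the searches in (4) and over subspaces are non-convex, and we claim no efficient algorithm. An affine equivariant version, and the best rate attainable in polynomial time in this model, remain open.

**Abbreviations**

| | |
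|---|---|
| CCA | Canonical Correlation Analysis |
| ICCA | Informational Canonical Correlation Analysis |
| RPCCA | Rényi's Pseudodistance Canonical Correlation Analysis |
| VC | Vapnik–Chervonenkis |
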